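\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bo}{\hat\beta^{o}}

\begin{document}
\title{Oracle Variable Selection for High-dimensional Competing Risks Data with Centers of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variable selection in the stratified proportional subdistribution hazard (PSH) model, which gives each center of a registry its own baseline. Fu, Ma, Lin, Parikh and Zhou stated oracle properties for its penalized partial likelihood when the number of covariates is fixed and the centers are either few and large or many and small. We show that their theorem for many small centers is false: the censoring weights can make the estimator inconsistent at every fixed center size. We then propose a penalized pairwise likelihood and prove one oracle theorem for any number of centers of any sizes. With $n$ patients and $s$ important variables among $d$, it allows $s^2\log d=o(n)$. A sequence of $O(\log(2s))$ convex programs returns the oracle estimator exactly, with probability tending to one, and this estimator is asymptotically normal. The only size requirement is that each group of centers sharing a censoring distribution contain at least a constant multiple of $\log n$ patients. A minimax lower bound shows that no estimator can reduce the order of this requirement.
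\end{abstract}

\section{Introduction}
Transplant registries record many characteristics of donors and recipients, and only a few of these are expected to predict graft failure. Finding them is harder than in ordinary survival regression. A recipient may die while the graft still works, which is a competing risk. Outcomes and follow-up also vary between transplant centers, which can be both numerous and sizable. The kidney data analyzed by Fu et al.\ (2016) come from 256 centers with a median of 98 patients.

The PSH model of Fine and Gray (1999) relates covariates directly to the cumulative incidence of one cause. Zhou et al.\ (2011) gave it center-specific baselines and distinguished two regimes. Regularly stratified data have a fixed number of growing centers, each with its own censoring distribution. Highly stratified data have many centers of bounded size and one common censoring distribution. Fu et al.\ (2017) penalized the ordinary PSH model. Fu et al.\ (2016) penalized the stratified model and stated oracle properties for the two regimes in their Theorems 1 and 2. They kept the dimension fixed and left the high-dimensional case open.

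Later work has relaxed the dimension in related models. Ahn et al.\ (2018) and Kawaguchi et al.\ (2021) obtained oracle properties for unstratified PSH models with a diverging number of covariates. Hou et al.\ (2019) derived LASSO error bounds and confidence intervals for identically distributed competing risks data with more covariates than patients. Without competing risks, Bradic et al.\ (2011) had proved a strong oracle property for the Cox model, and Xia et al.\ (2023) treated the stratified Cox model with a fixed number of strata and fewer covariates than patients. None of these results allows a growing number of unknown baselines.

In this paper we show that many baselines cause a problem even with one covariate, and we remove it. Theorem~\ref{t1} gives the strong oracle property for a new objective function, with arbitrary center sizes and a dimension that may grow exponentially in a power of $n$. Theorem~\ref{t2} is a counterexample to Theorem 2 of Fu et al.\ (2016), so a change of estimator is necessary. Theorem~\ref{t3} shows that our requirement on the censoring groups has the best possible order.

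Section 2 presents the method, and Section 3 describes what the theorems give in three regimes. Section 4 discusses limitations. The conditions, theorems and proofs are in Appendices A--C.

\section{Penalized Variable Selection for Centers of Arbitrary Size}
\subsection{Notation}
There are $n$ patients in $K$ centers of sizes $n_1,\dots,n_K$. Patient $i$ belongs to center $k(i)$ and has failure time $T_i$, cause $\epsilon_i\in\{1,2\}$, censoring time $C_i$ and covariates $Z_i\in\mathbb R^d$. We observe $Z_i$ and $\xi_i=(X_i,\delta_i\epsilon_i)$, where $X_i=T_i\wedge C_i$ and $\delta_i=I(T_i\le C_i)$. The study period is $[0,\tau]$. Put $\Delta_i=I(X_i\le\tau,\delta_i\epsilon_i=1)$ and $Z_{ij}=Z_i-Z_j$.

Unless stated otherwise, we condition on the covariates and on the latent center effects. With $F_{ei}(t)=\Pr(T_i\le t,\epsilon_i=e)$, the stratified PSH model is
\begin{equation}\label{model}
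F_{1i}(t)=1-\exp\{-r_i\Lambda_{k(i)}(t)\},\qquad r_i=\exp(\beta_0^TZ_i),\qquad t\le\tau .
\end{equation}
The baselines $\Lambda_k$ and the functions $F_{2i}$ are unspecified. The support of $\beta_0$ is $S$, and $s=|S|$.

The centers are partitioned into known \emph{censoring classes}. Patients in a class share an unknown function $G(t)=\Pr(C_i\ge t)$. Under regular stratification each center is a class, and under high stratification there is one class. When a class is under discussion, $N$ is its number of patients and $R(t)$ is the number of them with $X_l\ge t$.

\subsection{Penalized Pairwise PSH Likelihood}
\subsubsection{Model}
Fu et al.\ (2016) maximize $Q^S(\beta)=l^S(\beta)-n\sum_jp_\lambda(|\beta_j|)$, where
\[
l^S(\beta)=\sum_i\Delta_i\Big\{\beta^TZ_i-\log\sum_{j:k(j)=k(i)}w_j(X_i)e^{\beta^TZ_j}\Big\}.
\]
Here $w_j(t)$ is one if $X_j\ge t$, the Kaplan--Meier ratio $\hat G(t)/\hat G(X_j)$ after an observed competing event, and zero otherwise. Such weights correct the mean of a linear statistic. The score of $l^S$ is nonlinear in the weights, and in a small center the resulting error does not average out.

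We use an objective that is linear in the weights. For distinct patients $i,j$ of one center, let
\begin{align}
\Pi_{ij}&=\prod_{l:\ \delta_l=0,\ X_j<X_l<X_i}\Big\{1-\frac1{R(X_l)-1}\Big\},\label{pi}\\
W_{ij}&=\Delta_i\big\{I(X_j\ge X_i)+I(X_j<X_i,\ \delta_j\epsilon_j=2)\,\Pi_{ij}\big\},\nonumber
\end{align}
where $l$ runs over their censoring class. Thus $0\le W_{ij}\le1$. The product $\Pi_{ij}$ is the Kaplan--Meier ratio with patient $i$ removed from the risk sets. Set $a_{ij}=1/(n_k-1)$ for distinct patients of center $k$, and $a_{ij}=0$ otherwise. Define
\[
l^P(\beta)=-\sum_{i,j}a_{ij}W_{ij}\log\{1+\exp(-\beta^TZ_{ij})\},\qquad
Q^P(\beta)=l^P(\beta)-n\sum_{j=1}^dp_\lambda(|\beta_j|).
\]
The penalty is SCAD (Fan and Li, 2001) or MCP (C.-H.\ Zhang, 2010). Writing $\gamma>1$ for the shape parameter of either, we use only
\begin{equation}\label{pen}
(\lambda-t/\gamma)_+\le p'_\lambda(t)\le\lambda I(t<\gamma\lambda),\qquad t\ge0 .
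\end{equation}

Pairwise comparison is an old device for eliminating nuisance functions (Holt and Prentice, 1974; Liang and Qin, 2000). Cheng et al.\ (1995) and Fine (1999) combined it with censoring weights in transformation models. Here, together with (\ref{pi}), it makes the bias of the score exponentially small in $N$, whatever the center sizes.

\subsubsection{Implementation Issues}
We use the local linear approximation of Zou and Li (2008). Starting from $\beta^{(0)}=0$, let $\beta^{(t+1)}$ be any minimizer of
\begin{equation}\label{lla}
-n^{-1}l^P(\beta)+\sum_{j=1}^dp'_\lambda(|\beta_j^{(t)}|)\,|\beta_j| .
\end{equation}
Each step is a weighted LASSO logistic regression on the differences $Z_{ij}$. The weights $W_{ij}$ are computed once.

Let $\bo$ be the oracle estimator, that is, the maximizer of $l^P$ over vectors supported on $S$. Suppose that $s^2\log d=o(n)$ and that the nonzero coefficients are of larger order than $(\log d/n)^{1/2}$. Under the conditions of Appendix A, with probability tending to one, $\bo$ is a local maximizer of $Q^P$ for any fixed $\gamma$. If $\gamma$ exceeds an explicit constant, (\ref{lla}) reaches it in $\lceil2+\log_4s\rceil$ steps.

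\section{Three Stratification Regimes}
\subsection{Few Large Centers}
When $K$ is fixed and $n_k/n\to\pi_k>0$, the class size requirement holds automatically. Theorem~\ref{t1} then extends exact selection from fixed $d$ to $s^2\log d=o(n)$.

The variance of $\bo$ need not equal that of the partial likelihood estimator, but the latter can be recovered. Suppose that $s$ and the distribution of the outcomes and important covariates are fixed, and maximize $l^S$ over the variables selected by (\ref{lla}). With probability tending to one, the result is the unpenalized estimator in the true submodel. It therefore has the limit law that Theorem 1 of Fu et al.\ (2016) gives for SCAD and MCP, now with $\log d=o(n)$.

\subsection{Many Small Centers}
With a common censoring distribution we have $N=n$, and the class size requirement is again automatic. Theorem~\ref{t1} covers matched pairs, as well as any mixture of small and large centers.

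In contrast, Theorem~\ref{t2} gives for each center size $m\ge2$ a model in which $Q^S$ has no consistent local maximizer and selects a null variable with probability tending to one. In that example the expected score with the true weights is at most $-K/512$ for every $m$. Its bias is thus $o(n^{1/2})$ only if $K=o(n^{1/2})$.

\subsection{Many Centers with Their Own Censoring Distributions}
This case belongs to neither earlier regime. Theorem~\ref{t1} applies once every center has a constant multiple of $\log n$ patients, so $K$ may be of order $n/\log n$. For centers of even size $m=o(\log n)$, Theorem~\ref{t3} shows that no estimator is uniformly root-$n$ consistent, even if $S$ is known.

\section{Discussion}
For the oracle property in the stratified PSH model, the relevant size is that of the censoring classes. A baseline can be eliminated with two patients, whereas an unknown censoring distribution requires of order $\log n$ patients.

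The constants in the two logarithmic bounds do not match, and the lower bound places no smoothness restriction on the nuisance functions. We do not claim that $\bo$ is semiparametrically efficient. We also do not treat variance estimation, data-driven tuning, or the marginal model of Fu et al.\ (2016). The counterexample establishes inconsistency, but it does not measure the bias in their kidney analysis. That would require a numerical study.

\appendix
\section{Large Sample Properties of the Penalized Pairwise Likelihood}
All quantities may depend on $n$, except $\gamma$ and the positive constants $\rho,B,\kappa$ below. We take $d\ge2$ and $s\ge1$. The symbol $\lesssim$ and the constants $c,C_0,C_1$ depend only on $\rho,B,\kappa$. For $i,j$ in center $k$, define
\[
\mu_{ij}=\int_0^\tau G(t)^2e^{-(r_i+r_j)\Lambda_k(t)}\,d\Lambda_k(t),\qquad
\Omega=\frac1n\sum_{i<j}a_{ij}\mu_{ij}\frac{r_ir_j}{r_i+r_j}Z_{ij}Z_{ij}^T .
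\]
Let $\|v\|_Z=(n^{-1}\sum_i|v^TZ_i|^3)^{1/3}$. We impose five conditions.
\begin{enumerate}
\item[A1.] The pairs $(T_i,\epsilon_i)$ and the times $C_i$ are all mutually independent. Model (\ref{model}) holds with $\Lambda_k(\tau)<\infty$. The $T_i$ have no atoms in $[0,\tau]$, and the $C_i$ have none in $[0,\tau)$.
\item[A2.] Every censoring class satisfies $\E R(\tau)\ge\rho N$ and $N\ge(8/\rho)\log n$.
\item[A3.] $\|Z_i\|_\infty\le B$ for all $i$, and $\|v\|_Z\le B\|v\|_2$ for all $v$ supported on $S$.
\item[A4.] $v^T\Omega v\ge\kappa\|v\|_2^2$ on the cone $\mathcal C=\{v:\|v\|_1\le6\sqrt s\|v\|_2\}$.
\item[A5.] $n\lambda^2\to\infty$, $s\lambda\to0$, $\min_{j\in S}|\beta_{0j}|\ge2\gamma\lambda$, and $\lambda\ge C_0(\log d/n)^{1/2}$ for a sufficiently large $C_0$.
\end{enumerate}
Independence in A1 is conditional on the center effects, so patients of a center may be marginally correlated. For fixed $d$ and $\beta_0$, A5 reduces to the usual conditions $\lambda\to0$ and $\sqrt n\lambda\to\infty$. In general it implies $s=o(\sqrt n)$. No irrepresentable condition and no bound on $\beta_0^TZ_i$ is imposed.

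For random covariates it suffices that the conditions hold with probability tending to one. For example, suppose that the covariates are bounded and independent given the center effects. Since $r_i\mu_{ij}\le1$, changing one $Z_i$ changes an entry of $\Omega$ by $O(1/n)$. McDiarmid's inequality then bounds all entries of $\Omega-\E\Omega$ by $O_p\{(\log d/n)^{1/2}\}=o_p(1/s)$. So A4 follows from $\lambda_{\min}(\E\Omega)\ge2\kappa$.

\begin{thm}\label{t1}
Under A1--A5, for arbitrary $K$ and $n_1,\dots,n_K$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a.)] With probability tending to one, $\bo$ exists, is unique, and is a strict local maximizer of $Q^P$. Moreover, $\|\bo-\beta_0\|_2=O_p\{(s/n)^{1/2}\}$.
\item[(b.)] (Oracle properties)
\begin{enumerate}
\item[(i.)] (Sparsity and computation) With probability tending to one, $\bo$ has the same support and signs as $\beta_0$. If $\gamma\ge32/\kappa$, then with probability tending to one $\beta^{(t)}=\bo$ for all $t\ge2+\log_4s$.
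\item[(ii.)] (Asymptotic normality) Let $\Sigma=n^{-1}\mathrm{Cov}\{\nabla l^P(\beta_0)\}$. For any deterministic unit vectors $u\in\mathbb R^s$,
\[
\sqrt n\,u^T(\bo_S-\beta_{0S})/\sigma_n\to N(0,1),\qquad
\sigma_n^2=u^T\Omega_{SS}^{-1}\Sigma_{SS}\Omega_{SS}^{-1}u,
\]
in distribution, and $\sigma_n$ is eventually bounded away from zero and infinity.
\end{enumerate}
\end{enumerate}
\end{thm}

\subsection{Two Lemmas on the Weights}
We repeatedly use $a_{ij}=a_{ji}$ and $\sum_ja_{ij}\le1$. The first lemma rests on the classical martingale bound for the Kaplan--Meier bias (Fleming and Harrington, 1991, Section 3.2).

\begin{lem}\label{l1}
If A1 holds and $\E R(\tau)\ge\rho N$, then $0\le\E W_{ij}-r_i\mu_{ij}\le e^{2-\rho N}$.
\end{lem}
\begin{proof}
If $\Pi_{ij}$ is replaced by $G(X_i)/G(X_j)$, the mean of $W_{ij}$ becomes
\[
\int_0^\tau G(t)\Big[G(t)\{1-F_{1j}(t)-F_{2j}(t)\}+\int_0^tG(u)\frac{G(t)}{G(u)}dF_{2j}(u)\Big]dF_{1i}(t).
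\]
This equals $\int_0^\tau G^2(1-F_{1j})\,dF_{1i}=r_i\mu_{ij}$.

To bound the error of the replacement, condition on $\xi_i,\xi_j$, with $X_j=u<X_i=t<\tau$. On $(u,t)$, $R-1$ is the number at risk among the other $N-2$ patients. So $\Pi_{ij}=\Pi(t)$ almost surely, where $\Pi(x)$ is their Kaplan--Meier product over $(u,x]$. Their censoring count has intensity equal to their number at risk times $-d\log G$. With $\sigma=u\vee\max_{l\ne i,j}X_l$, the product rule therefore shows that $\Pi(x)G(u)/G(x\wedge\sigma)$ is a bounded martingale with mean one. Hence
\[
\E\Pi(t)-\frac{G(t)}{G(u)}=\E\Big[\Pi(t)\Big\{1-\frac{G(t)}{G(t\wedge\sigma)}\Big\}\Big]\in[0,\Pr(\sigma<t)].
\]
Finally, $\Pr(\sigma<t)\le\prod_{l\ne i,j}\{1-\Pr(X_l\ge\tau)\}\le e^{2-\rho N}$.
\end{proof}

Let $\mathcal G$ be the event that $R(\tau)\ge\rho N/2$ in every class. By Chernoff's bound and A2, a given class violates this with probability at most $e^{-\rho N/8}\le1/n$. There are $O(n/\log n)$ classes, so $\Pr(\mathcal G)\to1$.

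\begin{lem}\label{l2}
Assume A1 and A2. Let $\phi_{ij}$ and $b_i\ge0$ be constants with $|\phi_{ij}|\le b_i+b_j$ and $\sum_ib_i^2\lesssim n$. Put
\[
V=\sum_{i,j}a_{ij}\phi_{ij}(W_{ij}-r_i\mu_{ij}).
\]
There is a variable $\tilde V$, equal to $V$ on $\mathcal G$, such that
\[
|\E\tilde V|\lesssim1,\qquad \Pr(|\tilde V-\E\tilde V|>x)\le2e^{-cx^2/n}\quad(x>0),\qquad \Var(V-\tilde V)=o(n).
\]
If also $\max_ib_i=o(\sqrt n)$ and $\liminf\Var(V)/n>0$, then $V/\Var(V)^{1/2}\to N(0,1)$ in distribution.
\end{lem}
\begin{proof}
\emph{Smoothing.} For a class of size $N$, set $\psi(x)=\log\{(x-1)/(x-2)\}$ for $x\ge\rho N/2$, and extend $\psi$ to smaller $x$ by its tangent line. For $n\ge3$ we have $\rho N/2\ge4$. Thus on $[0,N]$ we have $0\le\psi\lesssim N^{-1}$ and $|\psi'|\lesssim N^{-2}$, and $\psi'$ has Lipschitz constant $\lesssim N^{-3}$. Define $\tilde W_{ij}\in[0,1]$ and $\tilde V$ by replacing $\Pi_{ij}$ with $e^{-A_{ij}}$, where
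\[
A_{ij}=\sum_{l\text{ in the class}}I(\delta_l=0,\ X_j<X_l<X_i)\,\psi\{R(X_l)\}.
\]
Then $\tilde W_{ij}=W_{ij}$ whenever $R(\tau)\ge\rho N/2$. By Lemma~\ref{l1}, $|\E\tilde W_{ij}-r_i\mu_{ij}|\lesssim1/n$, which gives $|\E\tilde V|\lesssim1$. The classes contribute independently to $V-\tilde V$. The contribution of a class has second moment at most $4Ne^{-\rho N/8}\sum b_i^2$, the sum being over that class. Since $\min N\to\infty$, we get $\Var(V-\tilde V)=o(n)$.

\emph{Differences.} Let $D_l$ denote the change caused by replacing $\xi_l$ with an arbitrary value. Put $\nu_{ij}(l)=1$ for $l\in\{i,j\}$, $\nu_{ij}(l)=1/N$ for the other members of the class, and $\nu_{ij}(l)=0$ otherwise. We claim that
\begin{equation}\label{diff}
|D_l\tilde W_{ij}|\le C_1\nu_{ij}(l),\qquad
|D_lD_{l'}\tilde W_{ij}|\le C_1\nu_{ij}(l)\nu_{ij}(l')\quad(l\ne l').
\end{equation}
Take $l,l'$ in the class and outside $\{i,j\}$. Replacing $\xi_l$ changes its own summand in $A_{ij}$ by $O(N^{-1})$ and each other summand by $O(N^{-2})$. So $|D_lA_{ij}|\lesssim N^{-1}$. The mixed difference is $O(N^{-2})$ for summands $l$ and $l'$, and $O(N^{-3})$ for each other summand. So $|D_lD_{l'}A_{ij}|\lesssim N^{-2}$. The first two derivatives of $e^{-x}$ are bounded on $[0,\infty)$, and (\ref{diff}) follows for these $l,l'$. A difference in $\xi_i$ or $\xi_j$ at most doubles a uniform bound, which gives the remaining cases.

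\emph{Concentration.} Set
\[
c_l=C_1\sum_{i,j}a_{ij}(b_i+b_j)\nu_{ij}(l),\qquad
c_{ll'}=C_1\sum_{i,j}a_{ij}(b_i+b_j)\nu_{ij}(l)\nu_{ij}(l').
\]
These bound $|D_l\tilde V|$ and $|D_lD_{l'}\tilde V|$. Since $\sum_l\nu_{ij}(l)\le3$, we have $\sum_lc_{ll'}\le3c_{l'}$. Also
\[
c_l\le2C_1\Big(b_l+\sum_ja_{lj}b_j+N^{-1}\sum_{i\text{ in the class of }l}b_i\Big).
\]
Hence $c_*:=\max_lc_l\lesssim\max_ib_i$, and Jensen's inequality gives $\sum_lc_l^2\lesssim n$. McDiarmid's bound $2\exp(-2x^2/\sum_lc_l^2)$ is the asserted tail estimate.

\emph{Normality.} Let $m_l=\E(\tilde V\mid\xi_1,\dots,\xi_l)-\E(\tilde V\mid\xi_1,\dots,\xi_{l-1})$. By independence, $m_l$ is an average of differences in $\xi_l$. Thus $|m_l|\le c_l$, and $|D_{l'}m_l|\le c_{ll'}$ for $l'\ne l$. It follows that
\[
\Big|D_{l'}\sum_lm_l^2\Big|\le c_{l'}^2+2\sum_{l\ne l'}c_lc_{ll'}\le7c_*c_{l'} .
\]
The Efron--Stein inequality gives $\Var(\sum_lm_l^2)\lesssim c_*^2n=o(n^2)$. After division by $\Var(\tilde V)^{1/2}$, the martingale differences are therefore uniformly $o(1)$, and their sum of squares tends to one in probability. These two facts imply that their sum tends to $N(0,1)$ (Hall and Heyde, 1980, Theorem 3.2). The first part of the lemma transfers this limit to $V$.
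\end{proof}

\subsection{Proof of Theorem 1.a}
Write $L=-l^P/n$, $g=\nabla L(\beta_0)$, $H(\beta)=\nabla^2L(\beta)$ and $H_0=H(\beta_0)$. The function $L$ is convex, and
\[
g=-\frac1n\sum_{i,j}a_{ij}W_{ij}\frac{r_j}{r_i+r_j}Z_{ij},\qquad
H_0=\frac1n\sum_{i,j}a_{ij}W_{ij}\frac{r_ir_j}{(r_i+r_j)^2}Z_{ij}Z_{ij}^T .
\]
If $W_{ij}$ is replaced by $r_i\mu_{ij}$, then $g$ becomes zero by antisymmetry and $H_0$ becomes $\Omega$. So for $\|v\|_Z\lesssim1$ and any coordinate vector $e_q$, both $nv^Tg$ and $nv^T(H_0-\Omega)e_q$ have the form in Lemma~\ref{l2}, with $b_i$ a constant multiple of $|v^TZ_i|$. The same representation and $r_i\mu_{ij}\le1$ give $v^T\Omega v\le\|v\|_Z^2$ for all $v$.

Regard vectors in $\mathbb R^s$ as vectors supported on $S$, and put
\[
v_j=\Omega_{SS}^{-1}e_j\quad(j\in S),\qquad v_j=e_j-\Omega_{SS}^{-1}\Omega_{Sj}\quad(j\notin S).
\]
As $\Omega$ is positive semidefinite,
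$\kappa\|\Omega_{SS}^{-1}\Omega_{Sj}\|_2^2\le\Omega_{jS}\Omega_{SS}^{-1}\Omega_{Sj}\le\Omega_{jj}\le B^2$.
Thus $\|v_j\|_Z\lesssim1$ for all $j$, by A3. Lemma~\ref{l2} shows that, outside an event of probability at most $\Pr(\mathcal G^c)+6d^2e^{-cn\lambda^2}$,
\begin{equation}\label{ev}
\max_j|v_j^Tg|\le\frac\lambda8,\qquad
\max_{j,q}|v_j^T(H_0-\Omega)e_q|\le\lambda,\qquad
\max_{j,q}|(H_0-\Omega)_{jq}|\le\lambda .
\end{equation}
This probability tends to zero when $C_0$ is large. The lemma also gives $\E\tilde V^2\lesssim n$, so $\|g_S\|_2=O_p\{(s/n)^{1/2}\}$. We work on the event (\ref{ev}).

We localize the Hessian as in Huang et al.\ (2013). The logarithm of $e^x/(1+e^x)^2$ is 1-Lipschitz, so $H(\beta)\succeq H_0/2$ when $\|\beta-\beta_0\|_1\le1/(4B)$. On $\mathcal C$ we have $v^TH_0v\ge(\kappa-36s\lambda)\|v\|_2^2$. For large $n$, therefore,
\begin{equation}\label{curv}
v^TH(\beta)v\ge\frac\kappa4\|v\|_2^2\qquad\text{if }v\in\mathcal C,\ \|\beta-\beta_0\|_1\le\frac1{4B}.
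\end{equation}
For $h$ supported on $S$ with $\|h\|_1\le1/(4B)$, this yields
\[
L(\beta_0+h)-L(\beta_0)\ge\kappa\|h\|_2^2/8-\|g_S\|_2\|h\|_2 .
\]
Since $\sqrt s\|g_S\|_2=o_p(1)$, convexity shows that $\bo$ exists and is unique with probability tending to one, and that $h^o=\bo-\beta_0$ satisfies $\|h^o\|_2\le8\|g_S\|_2/\kappa$. This is the stated rate, and it implies $\|h^o\|_1=o_p(1)$.

The third derivative of $\log(1+e^{-x})$ is bounded by one in absolute value. Taylor's formula and H\"older's inequality give, for every $v$,
\begin{equation}\label{tay}
\big|v^T\nabla L(\bo)-v^T\Omega h^o-v^Tg-v^T(H_0-\Omega)h^o\big|\le8\|v\|_Z\|h^o\|_Z^2 .
\end{equation}
Here $\|h^o\|_Z^2=O_p(s/n)=o_p(n^{-1/2})$. Take $v=v_j$ and recall that $\nabla_SL(\bo)=0$. The first two terms in (\ref{tay}) then sum to $-h_j^o$ if $j\in S$, and to $\nabla_jL(\bo)$ if $j\notin S$. By (\ref{ev}), their absolute value is at most $\lambda/8+\lambda\|h^o\|_1+o_p(\lambda)$, uniformly in $j$. With probability tending to one we conclude that
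\begin{equation}\label{kkt}
\|h^o\|_\infty\le\frac\lambda4,\qquad
\|\nabla L(\bo)\|_\infty\le\frac\lambda4,\qquad
\min_{j\in S}|\bo_j|>\frac{3\gamma\lambda}2,\qquad
\|h^o\|_1\le\frac1{8B}.
\end{equation}

Let $\mathcal D(h)=L(\bo+h)-L(\bo)-h^T\nabla L(\bo)\ge0$. For all sufficiently small $h\ne0$, (\ref{pen}) and (\ref{kkt}) give
\[
n^{-1}\{Q^P(\bo)-Q^P(\bo+h)\}\ge\mathcal D(h)+\frac\lambda4\|h_{S^c}\|_1>0,
\]
where (\ref{curv}) is used if $h_{S^c}=0$. So $\bo$ is a strict local maximizer. \qed

\subsection{Proof of Theorem 1.b.(i)}
The statement on support and signs follows from (\ref{kkt}) and A5. For the algorithm we use a contraction argument of the kind developed by T.\ Zhang (2013) and Fan et al.\ (2018).

Let $E_t=\{j:|\beta_j^{(t)}-\bo_j|>\gamma\lambda/2\}$, so that $E_0=S$. Suppose that $E=E_t$ has at most $s$ elements, and let $F$ be the function in (\ref{lla}). By (\ref{pen}) and (\ref{kkt}), its penalty weights lie in $[0,\lambda]$, vanish on $S\setminus E$, and are at least $\lambda/2$ outside $S\cup E$. Hence, for every $h$,
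\begin{equation}\label{basic}
F(\bo+h)-F(\bo)\ge\mathcal D(h)+\frac\lambda4\|h_{(S\cup E)^c}\|_1-\lambda\|h_E\|_1 .
\end{equation}
Consider the closed convex set $\mathcal H=\{h:F(\bo+h)\le F(\bo)\}$, which contains zero. By (\ref{basic}), every $h\in\mathcal H$ satisfies $\|h\|_1\le(\sqrt2+4)\sqrt s\|h\|_2$, so $h\in\mathcal C$. If also $\|h\|_1\le1/(8B)$, then (\ref{curv}) gives $\mathcal D(h)\ge\kappa\|h\|_2^2/8$, and therefore
\begin{equation}\label{step}
\|h\|_2\le8\lambda|E|^{1/2}/\kappa,\qquad\|h\|_1\le48s\lambda/\kappa .
\end{equation}
For large $n$ the last bound is less than $1/(8B)$. Thus $\mathcal H$ misses the sphere $\|h\|_1=1/(8B)$, and by convexity it lies inside it. So minimizers of $F$ exist, and each satisfies (\ref{step}). Consequently
\[
|E_{t+1}|\le\frac{4\|\beta^{(t+1)}-\bo\|_2^2}{\gamma^2\lambda^2}\le\frac{256}{\gamma^2\kappa^2}|E_t|\le\frac{|E_t|}4 .
\]
By induction $E_t$ is empty for $t>\log_4s$, and then (\ref{step}) gives $\beta^{(t+1)}=\bo$. \qed

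\subsection{Proof of Theorem 1.b.(ii)}
Let $v=\Omega_{SS}^{-1}u$, $x_i=v^TZ_i$ and $V=-nv^Tg$. Then $\Var(V)=n\sigma_n^2$, $\sum_ix_i^2\lesssim n$ and $\max_i|x_i|\lesssim\sqrt s=o(\sqrt n)$. The second moment bound from Lemma~\ref{l2}, summed over the coordinates in $S$, gives $\|(H_0-\Omega)_{SS}v\|_2=O_p\{(s/n)^{1/2}\}$. By (\ref{tay}),
\[
\sqrt n\,u^Th^o_S=n^{-1/2}V+O_p(s/\sqrt n)=n^{-1/2}V+o_p(1).
\]
Lemma~\ref{l2} gives $\sigma_n\lesssim1$. It also gives the normal limit, once we show that $\liminf\sigma_n>0$.

Let $P$ be the law of the data. Define $P'$ by replacing $r_i$ with $r_it_i$, where $t_i=\exp(x_i/\sqrt n)$. Keep the censoring laws fixed, and also the conditional law of $(T_i,\epsilon_i)$ given that no cause 1 event occurs by $\tau$. The complete-data likelihood ratio of patient $i$ is that of two exponential laws with rates $t_i$ and 1, censored at $r_i\Lambda_{k(i)}(\tau)$. Its $\chi^2$ divergence is at most $(t_i-1)^2/(2t_i-1)\lesssim x_i^2/n$. Hence $\chi^2(P',P)\lesssim1$, and the probabilities $\Pr(X_i\ge\tau)$ change by $o(1)$ uniformly in $i$.

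Lemma~\ref{l1} therefore applies under $P'$ with $\rho/2$ in place of $\rho$. It gives $\E V=o(1)$ and
\[
\E'V=\sum_{i<j}a_{ij}\mu'_{ij}\frac{r_ir_j}{r_i+r_j}(x_i-x_j)(t_i-t_j)+o(1).
\]
The substitution $y=\Lambda_k(t)$ writes $\mu_{ij}=M(r_i+r_j)$, where $M(r)=\int_0^\infty\varphi(y)e^{-ry}dy$ and $\varphi\ge0$ is nonincreasing. So $M(r)$ is nonincreasing and $rM(r)$ is nondecreasing. This shows that $\mu'_{ij}=\{1+o(1)\}\mu_{ij}$ uniformly, whence
\[
\E'V=\{1+o(1)\}\sqrt n\,v^T\Omega v+o(1).
\]
Now $v^T\Omega v=u^T\Omega_{SS}^{-1}u\ge B^{-2}$. The Cauchy--Schwarz inequality $(\E'V-\E V)^2\le\chi^2(P',P)\Var(V)$ gives $\Var(V)\ge cn$. \qed

\section{Inconsistency of the Penalized Stratified Partial Likelihood}
In this appendix the covariate is random, and $l^S$ uses the pooled Kaplan--Meier estimator, as Fu et al.\ (2016) prescribe for highly stratified data. Consider independent and identically distributed patients in centers of size $m$, with $\tau=3$ and one covariate $Z\sim\mathrm{Bernoulli}(1/2)$. For $t\le3$, let
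\[
F_1(t\mid Z)=(t-2)_+/4,\qquad F_2(t\mid Z)=Z\min(t,1)/2 .
\]
All remaining failures are of cause 2 and occur after time 3. Censoring is independent of everything else. It is uniform on $(1,2)$ with probability $1/2$, and equals 4 otherwise.

Model (\ref{model}) holds with $\beta_0=0$, a bounded baseline hazard and positive information. Conditions A1--A5 of Fu et al.\ (2016) thus hold for SCAD and MCP when $\lambda\to0$ and $\sqrt n\lambda\to\infty$.

\begin{thm}\label{t2}
Fix $m\ge2$, and let $K\to\infty$ and $\lambda\to0$. For LASSO, adaptive LASSO, SCAD, MCP, or no penalty, with probability tending to one $Q^S$ has no local maximizer with $|\beta|<1/(512m)$.
\end{thm}

Both consistency and sparsity therefore fail in their Theorem 2. Its proof takes the limiting score to vanish at $\beta_0$, and the calculation below shows that it need not.

\subsection{Proof of Theorem 2}
For $t\in(2,3]$, every patient with an earlier competing event has the same weight. It is the uncensored fraction, at time 2, of the patients with $T>1$, and it tends to $1/2$ in probability. The score of a center at zero is
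\[
U=\sum_i\Delta_i\sum_{j\ne i}(Z_i-Z_j)\frac{w_j(X_i)}{1+\sum_{l\ne i}w_l(X_i)} .
\]
This is uniformly Lipschitz in the common weight. So $K^{-1}(l^S)'(0)\to\E U$ in probability, where from now on that weight is $1/2$.

Fix $i\ne j$ and $t\in(2,3)$. The sum $Y=\sum_{l\ne i,j}w_l(t)\le m-2$ is independent of patients $i$ and $j$. Put $f(w)=\E\{w/(1+w+Y)\}$. Then
\begin{align*}
\E[f\{w_j(t)\}\mid Z_j=0]&=\tfrac12\{1-F_1(t)\}f(1),\\
\E[f\{w_j(t)\}\mid Z_j=1]&=\tfrac12\{\tfrac12-F_1(t)\}f(1)+\tfrac12f(\tfrac12).
\end{align*}
The first line minus the second is
\[
\tfrac14f(1)-\tfrac12f(\tfrac12)=-\frac18\E\frac1{(2+Y)(3/2+Y)}\le-\frac1{8m^2}.
\]
An observed cause 1 event has density $1/8$ on $(2,3)$ for either value of $Z_i$. Each discordant value of $(Z_i,Z_j)$ has probability $1/4$. Hence
\[
\E U\le-m(m-1)\cdot\frac14\cdot\frac18\cdot\frac1{8m^2}\le-\frac1{512}.
\]
Let $b=1/(512m)$. Since $|(l^S)''|\le n/4$, with probability tending to one $(l^S)'/n\le-b/2$ throughout $[-b,b]$. On this event the adaptive LASSO weight, the reciprocal of the absolute unpenalized estimate, is at most $1/b$. Each listed penalty then has Lipschitz constant $o(1)$, so $Q^S$ is strictly decreasing on $[-b,b]$. \qed

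\medskip
The failure is not special to $\beta_0=0$. Replace $F_1$ by $1-(1-F_1)^{\exp(\beta_0Z)}$. The expected score at the true value is continuous in $\beta_0$, so it stays negative for small $\beta_0\ne0$, and the same argument gives inconsistency.

\section{Necessity of Logarithmic Censoring Classes}
Let $d=s=1$ and let $m\ge2$ be even. Each of $K=n/m$ centers is its own censoring class, with $m/2$ patients at $Z=0$ and $m/2$ at $Z=1$. Let $\mathcal P_{n,m}$ consist of the laws satisfying A1 with $\beta_0\in[1/2,1]$, $\Pr(X_i\ge\tau)\ge1/2$ for all $i$, and $\Omega\ge1/200$. These laws satisfy A1--A4 apart from the lower bound on $N$.

\begin{thm}\label{t3}
There is an absolute constant $c>0$ such that, for all large $n=Km$ with $m\le(\log n)/100$, every estimator $\hat\beta$ satisfies
\[
\sup_{P\in\mathcal P_{n,m}}P\big\{\sqrt n\,|\hat\beta-\beta_0|\ge c\,n^{1/(32m)}\big\}\ge\frac14 .
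\]
In particular, uniform root-$n$ consistency is impossible when $m=o(\log n)$.
\end{thm}

\subsection{Proof of Theorem 3}
We compare two mixtures over center effects, built by polynomial interpolation in the spirit of moment matching (Lepski et al., 1999). A change in $\beta_0$ can nearly be offset by changes in $\Lambda$ and $G$. The mixtures prevent the change in $G$ from showing in the observed censoring times. All implicit constants in this proof are absolute.

\medskip\noindent\emph{Step 1: a family of center laws.}
Put
\[
J=\lfloor n^{1/(16m)}\rfloor,\qquad b=\frac1{8J},\qquad\theta=c_1(J/n)^{1/2},
\]
where $c_1\in(0,1]$ is chosen at the end. Then $m\theta J\to0$ uniformly in $m$. Divide $[0,\tau]$ into consecutive intervals $I_1,I'_1,\dots,I_J,I'_J$. Identify $I'_p$ with $((p-1)/J,p/J]$, so that the union of the $I'_p$ carries a clock $u\in(0,1]$. For $\vartheta\in[0,\theta]$ and $z\in\{0,1\}$, define
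\[
\Lambda_\vartheta(u)=\frac{(1-\vartheta)u}{16}+\frac\vartheta2\min(Ju,1),\qquad
f_z^\vartheta=(2+\vartheta)^z\Lambda_\vartheta'\exp\{-(2+\vartheta)^z\Lambda_\vartheta\}.
\]
The baseline is constant on each $I_p$, and the coefficient is $\log(2+\vartheta)$. For large $n$ we have $1/32\le f_z^\vartheta\le3/16$. The first two derivatives of $f_z^\vartheta$ in $\vartheta$ are $O(J)$.

Cut each $I_p$ into a head, then slots $0,\dots,m$ separated by $m$ gaps, then a tail. For $p\in\{1,\dots,J\}$, $q\in\{0,\dots,m\}$ and real $x,\zeta,\eta$, define a signed law for the observation of a patient with covariate $z$ as follows.
\begin{itemize}
\item On the clock $u$, cause 1 has density $[1-\eta I\{u>(p-1)/J\}]f_z^\vartheta(u)$, and the densities of the two causes sum to $1/4$.
\item In $I_p$, the head, each gap and the tail have cause 2 masses $x$, $b/m$ and $b-x-\zeta$. Slot $q$ has censoring mass $\zeta$. Each mass is uniform on its subinterval.
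\item The other intervals $I_{p'}$ follow the same rule with $x=\zeta=0$.
\item The remaining mass $1/2$ is censored at $\tau$.
\end{itemize}
This law is affine in $(x,\zeta,\eta)$. Its product over a center, denoted by $Q^\vartheta_{pq}(x,\zeta,\eta)$, is therefore a polynomial of degree at most $m$ in these variables, with total mass one.

The mass at risk at the start of slot $q$ of $I_p$ is $y_{pq}-x$, where $y_{pq}=1-4b(p-1)-qb/m\in[1/2,1]$. Call the parameters \emph{admissible} if
\[
x,\eta\in[0,b/2],\qquad\zeta=\eta(y_{pq}-x).
\]
All masses are then nonnegative. The censoring hazard does not depend on $z$, and the corresponding $G$ falls from 1 to $1-\eta$ across the slot. Dividing the two failure densities by $G$ gives a failure law with survival function $\Pr(X\ge t)/G(t)$ and cause 1 density $f_z^\vartheta$. Independent censoring by $G$ reproduces the observed law, so A1 holds.

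For discordant pairs, $\mu_{ij}\ge(15/16)^2(1-e^{-3/16})/3-o(1)\ge1/25$. Thus $\Omega\ge\frac14\cdot\frac23\cdot\frac1{25}>1/200$. Every choice of admissible parameters for the $K$ centers, with a common $\vartheta$, hence gives a member of $\mathcal P_{n,m}$. Write $Q^\vartheta$ for the center law with $x=\zeta=\eta=0$.

\medskip\noindent\emph{Step 2: interpolation.}
Take $m+1$ equally spaced nodes spanning a subinterval of $[0,1]$ of length at least $b/2$. On the complex unit disc, the $i$th Lagrange polynomial is bounded by $(4m/b)^m/\{i!(m-i)!\}$. These bounds sum to $(8m/b)^m/m!\le(64eJ)^m$. By Cauchy's estimate they also bound the derivatives at zero. We interpolate three times.
\begin{enumerate}
\item For $\eta\in[0,b/2]$, use nodes in $[0,b/2]$ to evaluate $x\mapsto Q^0_{pq}(x,\eta(y_{pq}-x),\eta)$ at $x=y_{pq}$. This expresses $Q^0_{pq}(y_{pq},0,\eta)$ through admissible laws.
\item The polynomial $x\mapsto Q^0_{pq}(x,0,\eta)$ does not depend on $q$. Use the nodes $y_{p0},\dots,y_{pm}$ to evaluate it at $x=0$.
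\item Use nodes $\eta\in[0,b/2]$ to differentiate the result at $\eta=0$.
\end{enumerate}
It follows that $\Gamma_p=\partial_\eta Q^0_{pq}(0,0,\eta)|_{\eta=0}$ is a finite linear combination of admissible laws with $\vartheta=0$. The absolute values of its coefficients sum to at most $(64eJ)^{3m}$.

\medskip\noindent\emph{Step 3: offsetting the change in the coefficient.}
For both values of $z$, direct differentiation gives
\[
\partial_\vartheta\log f_z^\vartheta(u)\big|_{\vartheta=0}=
\begin{cases}8J+O(1),&u<1/J,\\-3/2+u/16,&u>1/J.\end{cases}
\]
Let $\omega(u)$ equal $8J$ on $I'_1$ and $-3/2+p/(16J)$ on $I'_p$ for $p\ge2$. The residual $\varepsilon_z=\partial_\vartheta\log f_z^\vartheta|_{\vartheta=0}-\omega$ satisfies $\int_0^1\varepsilon_z^2\,du\lesssim1/J$. Also $\omega(u)=\sum_p\omega_pI\{u>(p-1)/J\}$ with $\sum_p|\omega_p|\le18J$.

The measure $\Gamma=\sum_p\omega_p\Gamma_p$ has total mass zero. By Step 2, $\Gamma=\Gamma^+-\Gamma^-$, where $\Gamma^\pm$ are nonnegative combinations of admissible laws with a common mass $A\le18J(64eJ)^{3m}$. Obtain $\Gamma^+_\theta$ from $\Gamma^+$ by changing $\vartheta$ from 0 to $\theta$ in every component. Define the probability measures
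\[
M_0=\frac{Q^0+\theta\Gamma^-}{1+\theta A},\qquad
M_*=\frac{Q^\theta+\theta\Gamma^+}{1+\theta A},\qquad
M_1=\frac{Q^\theta+\theta\Gamma^+_\theta}{1+\theta A}.
\]
Then $M_0^{\otimes K}$ and $M_1^{\otimes K}$ are mixtures of members of $\mathcal P_{n,m}$, with coefficients $\log2$ and $\log(2+\theta)$ respectively.

\medskip\noindent\emph{Step 4: the distance between the mixtures.}
Expanding the product of the $m$ likelihood ratios gives, uniformly over the observations,
\[
\frac{d(Q^\theta-Q^0+\theta\Gamma)}{dQ^0}=\theta\sum_{i=1}^mY_i+O(m^2\theta^2J^2).
\]
For a patient with covariate $z$ who fails at clock time $u$, $Y_i$ equals $\varepsilon_z(u)$ for cause 1 and $-\varepsilon_z(u)f_z^0(u)/\{1/4-f_z^0(u)\}$ for cause 2. Otherwise $Y_i=0$. Under $Q^0$ the $Y_i$ are independent and centered, with variances $\lesssim1/J$.

Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We have $M_0\ge Q^0/(1+\theta A)$ and $M_*-M_0=(Q^\theta-Q^0+\theta\Gamma)/(1+\theta A)$. Therefore
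\[
d_H^2(M_*,M_0)\le\chi^2(M_*,M_0)\lesssim m\theta^2/J+(m\theta J)^4 .
\]
For fixed admissible parameters, changing $\vartheta$ from 0 to $\theta$ multiplies each patient's density by $1+O(\theta J)$. Subadditivity of $d_H^2$ over products and its joint convexity give $d_H^2(M_*,M_1)\lesssim\theta A\,m\theta^2J^2$. Altogether,
\[
d_H^2(M_0^{\otimes K},M_1^{\otimes K})\le K\,d_H^2(M_0,M_1)\lesssim c_1^2\big(1+m^3\theta^2J^5+\theta AJ^3\big).
\]
Here $m^3\theta^2J^5\le m^3J^6/n\to0$. For $2\le m\le(\log n)/100$ we also have
\[
\theta AJ^3\le18(64e)^{3m}J^{3m+9/2}n^{-1/2}\le18\,n^{0.16}\,n^{21/64-1/2}\to0 .
\]
A small enough $c_1$ thus makes the total variation distance between the two mixtures at most $1/2$. The two error probabilities of any test between them then sum to at least $1/2$. Their coefficients differ by at least $\theta/4$. So under one of the mixtures, and hence under one of its components, $|\hat\beta-\beta_0|\ge\theta/8$ with probability at least $1/4$. Since $J\ge n^{1/(16m)}/2$, the theorem follows. \qed

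\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Ahn, K. W., Banerjee, A., Sahr, N. and Kim, S. (2018). Group and within-group variable selection for competing risks data. \emph{Lifetime Data Anal.} 24, 407--424.
\item Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. \emph{Ann. Statist.} 39, 3092--3120.
\item Cheng, S. C., Wei, L. J. and Ying, Z. (1995). Analysis of transformation models with censored data. \emph{Biometrika} 82, 835--845.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.
\item Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. \emph{Ann. Statist.} 46, 814--841.
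\item Fine, J. P. (1999). Analysing competing risks data with transformation models. \emph{J. R. Stat. Soc. B} 61, 817--830.
\item Fine, J. P. and Gray, R. J. (1999). A proportional hazards model for the subdistribution of a competing risk. \emph{J. Amer. Statist. Assoc.} 94, 496--509.
\item Fleming, T. R. and Harrington, D. P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley.
\item Fu, Z., Ma, S., Lin, H., Parikh, C. R. and Zhou, B. (2016). Penalized variable selection for multi-center competing risks data. arXiv:1610.05996.
\item Fu, Z., Parikh, C. R. and Zhou, B. (2017). Penalized variable selection in competing risks regression. \emph{Lifetime Data Anal.} 23, 353--376.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Holt, J. D. and Prentice, R. L. (1974). Survival analyses in twin studies and matched pair experiments. \emph{Biometrika} 61, 17--30.
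\item Hou, J., Bradic, J. and Xu, R. (2019). Inference under Fine--Gray competing risks model with high-dimensional covariates. \emph{Electron. J. Stat.} 13. arXiv:1707.09561.
\item Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. \emph{Ann. Statist.} 41, 1142--1165.
\item Kawaguchi, E. S., Shen, J. I., Suchard, M. A. and Li, G. (2021). Scalable algorithms for large competing risks data. \emph{J. Comput. Graph. Statist.} 30. arXiv:1911.02720.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\item Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{J. R. Stat. Soc. B} 62, 773--786.
\item Xia, L., Nan, B. and Li, Y. (2023). De-biased lasso for stratified Cox models with application to the national kidney transplant data. \emph{Ann. Appl. Stat.} 17. arXiv:2211.08868.
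\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 894--942.
\item Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19, 2277--2293.
\item Zhou, B., Latouche, A., Rocha, V. and Fine, J. (2011). Competing risks regression for stratified data. \emph{Biometrics} 67, 661--670.
\item Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} 36, 1509--1533.
\end{list}
\end{document}
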